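# A Short Convergence Proof for Three-Step Projective Methods for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai, Eiamniran, Pholasa and Cholamjiak proved a weak and a strong convergence theorem for three-step relaxed CQ methods with self-adaptive step-sizes. Their setting is a consistent split feasibility problem in real Hilbert spaces, with constraints given by convex functions whose subdifferentials are non-empty and bounded on bounded sets. We prove both theorems, under the original conditions on the parameters, from one elementary lemma. The main simplification concerns strong convergence. An exact norm identity reduces it to the fact that no solution is closer to the anchor than the nearest one. This removes the preliminary boundedness step, the case analysis and the auxiliary lemmas on real sequences.

**Keywords:** split feasibility problem; relaxed CQ algorithm; self-adaptive step-size; Halpern iteration; Hilbert space

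## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$S=\{x\in C: Ax\in Q\},$$

where $C\subset H_1$ and $Q\subset H_2$ are closed and convex. Throughout the paper we assume that $S\neq\emptyset$ and that

$$C=\{x\in H_1:c(x)\le 0\},\qquad Q=\{y\in H_2:q(y)\le 0\}.$$

Here $c$ and $q$ are real-valued convex functions whose subdifferentials are non-empty at every point and bounded on bounded sets.

Byrne's CQ algorithm [2] solves the SFP by means of the projections $P_C$ and $P_Q$. In 2004, Yang [3], building on Fukushima [4], replaced the two sets by their linearizations at the current iterate $x_n$:

$$
\begin{aligned}
C_n&=\{x: c(x_n)\le\langle \xi_n,x_n-x\rangle\}, &&\xi_n\in\partial c(x_n),\\
Q_n&=\{y: q(Ax_n)\le\langle \zeta_n,Ax_n-y\rangle\}, &&\zeta_n\in\partial q(Ax_n).
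\end{aligned}\tag{1}
$$

With $f_n(x)=\frac12\|(I-P_{Q_n})Ax\|^2$ and $\nabla f_n(x)=A^*(I-P_{Q_n})Ax$, Yang's iteration reads

$$x_{n+1}=P_{C_n}(x_n-\tau_n\nabla f_n(x_n)).$$

In 2012, López et al. [5] removed the need to know $\|A\|$ by taking $\tau_n=\rho_nf_n(x_n)/\|\nabla f_n(x_n)\|^2$, where

$$0<\rho_n<4,\qquad \inf_n\rho_n(4-\rho_n)>0.\tag{2}$$

They obtained weak convergence, and strong convergence for a variant anchored in the manner of Halpern [6]. In 2019, Suantai et al. [7] proved the corresponding two theorems for methods that take three gradient steps before each projection.

The strong convergence theorem is the harder one, because the distance from the iterates to a solution need not decrease. The proof in [7] passes this difficulty to a lemma of He and Yang [8] on real sequences. A common alternative combines Maingé's two-case argument [9] with Xu's lemma [10]. General frameworks are also available: see Cegielski [11] and Cegielski, Reich and Zalas [12] for the gradient steps, and Aoyama, Kimura and Kohsaka [13] for the anchoring (cf. [14, Theorem 5.3]). Recently, Barros et al. [15] treated anchored projection methods in $\mathbb R^n$ through another lemma on real sequences.

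Our aim is a direct proof of Theorems 1 and 2 of [7] that uses none of these results. Three of its ingredients are known.

- The estimates in Lemma 1 are those behind [5] and [11, Theorem 8 and Corollary 10].
- The uniqueness of the weak cluster point in Theorem 1 is Opial's argument [16].
- Dividing the descent term by the anchoring parameter is a known way to avoid a case analysis. We recall it from the SFP literature, for instance [17,18]; these two attributions are from memory.

Our contribution is to combine the last device with an exact identity that retains the squared distance to the anchor. That one term supplies weak compactness and also identifies the limit. We have not seen the argument in this form elsewhere. Remark 2 lists the steps it eliminates.

## 2. Basic Concepts

We use the following textbook facts about a real Hilbert space [19]. Every bounded sequence has a weakly convergent subsequence, and the norm is weakly lower semi-continuous (w-lsc). For all vectors $a,b$ and real $\alpha$,

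$$\|\alpha a+(1-\alpha)b\|^2=\alpha\|a\|^2+(1-\alpha)\|b\|^2-\alpha(1-\alpha)\|a-b\|^2.\tag{3}$$

The nearest-point projection onto a non-empty closed convex set $K$ satisfies

$$\langle v-P_Kv,\,v-p\rangle\ge\|v-P_Kv\|^2\qquad\text{for all } p\in K.\tag{4}$$

The subgradient inequality shows that $C\subset C_n$, that $Q\subset Q_n$, and that $c$ and $q$ are w-lsc. In particular, $S$ is closed and convex.

Given any sequence $\{x_n\}$ in $H_1$, form the sets (1) and define

$$T_nv=v-\frac{\rho_nf_n(v)}{\|\nabla f_n(v)\|^2}\nabla f_n(v),\qquad w_n=P_{C_n}T_n^3x_n,\tag{5}$$

with $T_nv=v$ when $\nabla f_n(v)=0$.

**Lemma 1.** *Assume (2). Let $p\in S$ and put $D_n=\|x_n-p\|^2-\|w_n-p\|^2$. Then $D_n\ge0$. If, along some subsequence, $\{w_n\}$ is bounded and $D_n\to0$, then every weak cluster point of that subsequence of $\{w_n\}$ lies in $S$.*

**Proof.** By (2), there is $\kappa\in(0,1]$ such that $\rho_n\ge\kappa$ and $4/\rho_n\ge1+\kappa$ for all $n$.

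Let $v\in H_1$ and $r=(I-P_{Q_n})Av$. Since $Ap\in Q_n$, (4) gives

$$\langle A^*r,v-p\rangle=\langle r,Av-Ap\rangle\ge\|r\|^2.$$

In particular, $A^*r=0$ forces $r=0$. Hence the step $h=v-T_nv$ always has the form $h=tA^*r$, with $t\ge0$ and $\|h\|\,\|A^*r\|=\frac{\rho_n}2\|r\|^2$. It follows that

$$\kappa\|r\|\le2\|A\|\,\|h\|\tag{6}$$

and that $2\langle h,v-p\rangle\ge2t\|r\|^2=\frac4{\rho_n}\|h\|^2$. Therefore

$$\|v-p\|^2-\|v-h-p\|^2=2\langle h,v-p\rangle-\|h\|^2\ge\kappa\|h\|^2.\tag{7}$$

By (4), inequality (7) also holds for the projection step $h=v-P_{C_n}v$.

Add (7) over the four steps that lead from $x_n$ to $w_n$. This shows that $D_n\ge0$ and that each step has length at most $e_n=\sqrt{D_n/\kappa}$, so $\|x_n-w_n\|\le4e_n$. Now insert $w_n\in C_n$ and $P_{Q_n}Ax_n\in Q_n$ into (1), and use (6) with $v=x_n$:

$$c(x_n)\le4\|\xi_n\|\,e_n,\qquad q(Ax_n)\le\frac{2\|A\|}{\kappa}\|\zeta_n\|\,e_n.\tag{8}$$

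Suppose that, along a subsequence, $\{w_n\}$ is bounded, $D_n\to0$ and $w_n\rightharpoonup w$. Along it, $\{x_n\}$ is bounded, and so are $\{\xi_n\}$ and $\{\zeta_n\}$. Moreover, $x_n\rightharpoonup w$ and $Ax_n\rightharpoonup Aw$. Since $c$ and $q$ are w-lsc, (8) yields $c(w)\le0$ and $q(Aw)\le0$. $\square$

## 3. Weak Convergence Result

---

**Algorithm 1** ([7]). Take $x_0\in H_1$ and iterate

$$z_n=T_nx_n,\qquad y_n=T_nz_n,\qquad x_{n+1}=P_{C_n}T_ny_n.$$

---

**Remark 1.** The step-sizes called $\tau_n,\gamma_n,\delta_n$ in [7] are the values of the quotient in (5) at $v=x_n,z_n,y_n$. In our notation, Algorithm 1 is $x_{n+1}=w_n$.

**Theorem 1.** *Under the standing assumptions of Section 1 and condition (2), the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $S$.*

**Proof.** For each $p\in S$, Lemma 1 shows that $\|x_n-p\|$ is non-increasing, hence convergent. So $\{x_n\}$ is bounded and $D_n\to0$. By Lemma 1 again, all weak cluster points of $\{x_n\}$ lie in $S$. If $p$ and $p'$ are two of them, then

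$$2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Evaluating its limit along the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. A bounded sequence with only one weak cluster point converges weakly to it. $\square$

## 4. Strong Convergence Result

---

**Algorithm 2** ([7]). Take $x_0,u\in H_1$ and $\{\alpha_n\}\subset(0,1)$, and iterate

$$z_n=T_nx_n,\qquad y_n=T_nz_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)P_{C_n}T_ny_n.$$

---

**Theorem 2.** *In addition to the standing assumptions of Section 1 and condition (2), let $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then the sequence $\{x_n\}$ of Algorithm 2 converges in norm to $P_Su$.*

**Proof.** Put $p=P_Su$ and $s_n=\|x_n-p\|^2$, and let $D_n\ge0$ be as in Lemma 1. We have $x_{n+1}-p=\alpha_n(u-p)+(1-\alpha_n)(w_n-p)$ and $\|w_n-p\|^2=s_n-D_n$. Identity (3) therefore gives

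$$s_{n+1}=(1-\alpha_n)s_n+\alpha_n\big(\|u-p\|^2-b_n\big),\qquad b_n=(1-\alpha_n)\Big(\|u-w_n\|^2+\frac{D_n}{\alpha_n}\Big).\tag{9}$$

Fix $\varepsilon>0$, and suppose that $b_n<\|u-p\|^2-\varepsilon$ for infinitely many $n$. Along these indices, $\{w_n\}$ is bounded and $D_n\to0$, because $\alpha_n\to0$. By Lemma 1, this subsequence has a weak cluster point $w\in S$. Since the norm is w-lsc,

$$\|u-w\|^2\le\|u-p\|^2-\varepsilon.$$

This is impossible, as $p$ is the point of $S$ nearest to $u$.

Hence, by (9), there is $N$ such that $s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)$ for all $n\ge N$. Iterating,

$$s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Thus $\limsup_n s_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to p$. $\square$

**Remark 2.** The customary starting point is not (9) but the estimate

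$$s_{n+1}\le(1-\alpha_n)(s_n-D_n)+2\alpha_n\langle u-p,x_{n+1}-p\rangle.$$

Its last term is linear, so it gives no control of the norm. It also involves $x_{n+1}$, whereas $D_n$ concerns $x_n$ and $w_n$. Table 1 shows the extra steps this causes in [7]. Dividing $D_n$ by $\alpha_n$ in the customary estimate lets one replace the He–Yang lemma by Xu's lemma, but leaves the other three steps in place. Identity (9) dispenses with all four.

**Table 1.** Steps in the proof of strong convergence. Equation numbers in the left column refer to [7].

| Step in [7] | In the proof above |
|---|---|
| Boundedness of the whole sequence, (49) | Not needed: a bound on $b_n$ bounds $w_n$ |
| He–Yang lemma, quoted and then applied in (50)–(53) | The product $\prod(1-\alpha_k)$ tends to $0$ |
| Upper limit of $\langle u-p,x_{n_k}-p\rangle$ through the variational inequality for $P_S$, (54) | The definition of a nearest point |
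| Proof that $x_{n_k+1}-x_{n_k}\to0$, and the shift of index, (55)–(57) | Not needed |

**Remark 3.** Both proofs work for any fixed number $m\ge1$ of gradient steps, with $m+1$ steps in place of four in Lemma 1. They also work if $C_n$ and $Q_n$ are replaced by smaller closed convex sets that still contain $C$ and $Q$, respectively. In particular, the exact projections $P_C$ and $P_Q$ are allowed.

## 5. Examples

We close with an explicit computation that relates the three-step methods to those of [5]. It was not used above.

**Example 1.** Let $Q_n$ be given by (1). If $q(Ax_n)\le0$, then $T_nx_n=x_n$. Otherwise, put $a=A^*\zeta_n$ and $\ell(v)=q(Ax_n)+\langle a,v-x_n\rangle$. Since $\ell(x_n)>0$ and $\ell\le0$ on $S$, we have $a\ne0$. The formula for the projection onto a half-space gives (compare [11, Example 18])

$$T_nv=v-\frac{\rho_n}{2}\,\frac{\max\{\ell(v),0\}}{\|a\|^2}\,a.$$

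A step from a point where $\ell>0$ thus multiplies $\ell$ by $1-\rho_n/2$, and a point where $\ell\le0$ does not move. Consequently, $T_n^3x_n$ is the result of a single step with parameter

$$\tilde\rho_n=\begin{cases}2\big(1-(1-\rho_n/2)^3\big),&\rho_n<2,\\ \rho_n,&\rho_n\ge2.\end{cases}$$

The number $\tilde\rho_n$ lies between $\rho_n$ and $2$, so $\{\tilde\rho_n\}$ satisfies (2) whenever $\{\rho_n\}$ does. With the sets (1), Algorithms 1 and 2 are therefore the methods of [5] with modified parameters. One could deduce Theorems 1 and 2 from [5] in this way, but that would only move the convergence proof into the citation.

**Example 2.** In compressed sensing, $Q=\{b\}$ is a single point, and one may project onto it exactly. The three steps then follow the gradients $A^*(Av-b)$, which in general are not parallel, so Example 1 does not apply. Both convergence theorems still hold for this variant, by Remark 3 with $q(y)=\|y-b\|$.

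## 6. Conclusions

We have proved the weak and strong convergence theorems of [7] under their original hypotheses, using one lemma and textbook facts about Hilbert space. The proof of weak convergence is a condensed form of the classical argument. For strong convergence, identity (9) replaces the boundedness estimate, the auxiliary sequence lemma, the variational inequality for $P_S$ and the shift of index by one appeal to the definition of $P_Su$.
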